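# Parametric multi-terminal flows with related capacities: The smoothed number of cut-trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an undirected network with $n$ vertices and $m$ edges whose capacities are nonnegative affine functions of one parameter $\lambda\in[0,1]$. In the worst case, exponentially many Gomory–Hu cut-trees are needed to describe its all pairs maximum flows. We add to each capacity an independent exponential noise of mean $\sigma$, which does not depend on $\lambda$. We prove that the expected number of cut-trees is then $O(\sqrt{nC/\sigma}\,\log^{3/2}n)$, where $C$ is the expected total capacity at $\lambda=1/2$. Any number of edges may vary, with arbitrary slopes. For $C=O(m)$ and $(n/m)^3\le\sigma\le1$, we show that the bound is optimal up to the logarithmic factor. The whole family is obtained with about two cut-tree computations per member. The proof rests on a deterministic theorem, which locates all changes of a cut-tree with $O(n\log^2 n)$ monotone marks on the edges.

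*Keywords:* Multi-terminal network flows; Cut-trees; Parametric minimum cuts; Sensitivity analysis; Smoothed analysis

## 1. Introduction

The maximum flow values between all pairs of vertices of an undirected network, together with a minimum cut for each pair, can be read from a single tree. This is the cut-tree of Gomory and Hu [1]. When capacities vary, the tree varies with them, and the cost of a complete analysis depends on how many trees occur.

Elmaghraby [2] began this study with one varying edge. Barth, Berthomé, Diallo and Ferreira [3] showed that two cut-trees settle that case, and that $2^k$ cut-trees settle the case of $k$ edges varying independently. They also showed which parts of a cut-tree survive the increase of a capacity. Hartmann and Wagner [4] gave update procedures for both increases and decreases. A single cut-tree can now be computed in almost-linear time for polynomially bounded integer capacities [5].

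The first question left open in [3] asks for a polynomial algorithm when arbitrarily many edges have *related* varying capacities. We take this to mean that all capacities are affine in a common parameter. If the flow functions must be listed, the worst case is already hopeless for one pair $s,t$. Carstensen [6] gave directed networks with exponentially many breakpoints. Replacing each arc $(u,v)$ by undirected edges $sv,vu,ut$ of half its capacity adds the same affine function to all $s$–$t$ cuts, so her examples carry over. Polynomial bounds are known in special cases, such as monotone capacities at the source and sink [7] and global minimum cuts [8,9].

We study the question in the smoothed model of Spielman and Teng [10]. The graph, the nominal capacities and the slopes are arbitrary, and a random constant is added to the capacity of each existing edge. Suppose that capacities are at most $1$ and that the noise densities are at most $1/\sigma$. The bound of Beier, Röglin, Rösner and Vöcking [11] on Pareto-optimal solutions then gives $O(m^2/\sigma)$ expected breakpoints per pair, and hence $O(n^2m^2/\sigma)$ cut-trees. We know of no better published bound for cut-trees. Recent related work treats the transitions of one optimal cut under exponentially parameterized weights [12] and stability radii over $0/1$ polytopes [13]. Such arguments use the fact that an edge is either in a solution or out of it. An edge may belong to $n-1$ cuts of a cut-tree, and its capacity may have as many critical values.

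Our first contribution removes this obstacle (Theorem 12). We attach $O(n\log^2n)$ *marks* to the edges, as a function of the cut-tree. A mark on an edge is never lost when the capacity of that edge increases. Moreover, whenever a single tie between cut capacities changes the tree, a mark appears or disappears on an edge involved in the tie. No randomness and no restriction on the positive capacities is needed here.

Our main result follows from it (Theorem 15 and Corollary 16). Let $C$ be the expected total capacity at the middle of the parameter interval. With exponential noise of mean $\sigma$, the expected number of cut-trees is
$$O\!\left(\sqrt{nC/\sigma}\,\log^{3/2}n\right).$$
With Gaussian noise conditioned on keeping the capacities positive, the exponent $3/2$ becomes $7/4$. For arbitrary densities bounded by $1/\sigma$, we obtain $O(\sqrt{mC/\sigma}\,\log n)$. In particular, take a sparse network with bounded capacities and constant noise. Letting all its edges vary produces a near-linear number of trees, and one varying edge can already produce a linear number.

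We then show that the first two bounds are optimal up to their logarithmic factors when $C=O(m)$ and $(n/m)^3\le\sigma\le1$ (Theorem 18). Finally, the method of Eisner and Severance [14] computes the whole family with about two cut-tree computations per member (Theorem 19). The question of [3] thus has a positive answer in the smoothed sense.

Several tools come from elsewhere. Charging a tie to a threshold of one coefficient is the idea of the isolation lemma [15] and of [11]. Exploiting the tail of the exponential distribution is familiar from [16]. The count in Lemma 9 uses vertex sampling as in [17]. A square-root dependence on the noise also occurs in the analysis of the simplex method by Bach and Huiberts [18].

Section 2 fixes the notation and the model. Section 3 proves the theorem on marks. Section 4 derives the upper and lower bounds, and Section 5 gives the algorithm. Section 6 lists what remains open.

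## 2. Definitions

### 2.1. Gomory–Hu cut-trees

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices and $m$ edges, and let $c\in\mathbb R^E$ be a vector of positive capacities. For $F\subseteq E$, let $c(F)$ be the total capacity of $F$. A *cut* is a partition of $V$ into two nonempty sets, called its *sides*. We write $E(X,Y)$ for the set of edges between disjoint sets $X$ and $Y$, and $\delta(X)=E(X,V\setminus X)$. The maximum flow value between $s$ and $t$ is $f_{s,t}$. The symbol $\log$ denotes the logarithm in base $2$.

**Definition 1.** Let $T$ be a tree on $V$, whose edges need not belong to $E$. Deleting a tree edge $xy$ defines a cut. Its two sides are *sides of $T$*, and its capacity is the *weight* of $xy$. The tree is a *cut-tree* if every tree edge $xy$ has weight $f_{x,y}$. A *branch* at a vertex $z$ is the vertex set of a component of $T-z$.

Cut-trees exist, and a lightest edge on the tree path between $s$ and $t$ defines a minimum $s$–$t$ cut [1]. Two sides $X,Y$ of one tree never cross: one of $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$ is empty.

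Let $d_T(e)$ be the number of edges on the path of $T$ between the ends of $e$. The total weight of $T$ is $\langle c,d_T\rangle$. Put
$$W(c)=\min_T\,\langle c,d_T\rangle ,$$
where $T$ ranges over all trees on $V$. This function is concave, and taking a star shows that $W(c)\le2c(E)$. Hu [19] proved that cut-trees attain the minimum. We also need the converse.

**Lemma 2.** *A tree $T$ is a cut-tree for $c$ if and only if $\langle c,d_T\rangle=W(c)$.*

**Proof.** For $\theta\ge0$, the relation "$s=t$ or $f_{s,t}>\theta$" is an equivalence. Let $\kappa(\theta)$ be its number of classes. A cut of capacity at most $\theta$ splits no class. So, after deleting the edges of weight at most $\theta$ from $T$, every component is a union of classes. Hence at least $n-\kappa(\theta)$ edges remain, and
$$\langle c,d_T\rangle\ge\int_0^\infty (n-\kappa(\theta))\,d\theta .$$
Both counts are right-continuous step functions of $\theta$. Equality therefore holds exactly when the components are the classes for every $\theta$. This means that every tree edge $xy$ has weight at most $f_{x,y}$, that is, $T$ is a cut-tree. Since cut-trees exist, the integral equals $W(c)$. □

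### 2.2. Critical points

For two distinct cuts, let $\nu\in\{0,\pm1\}^E$ be the difference of the incidence vectors of their edge sets. It is nonzero because $G$ is connected. The two cuts have equal capacity on the *tie hyperplane* $\nu^\perp$. A tie hyperplane determines its *normal* $\nu$ up to sign.

**Definition 3.** A positive vector $c$ is *generic* if it lies on no tie hyperplane, and *simple* if it lies on exactly one.

For generic $c$, each pair has a unique minimum cut. The set $\mathcal S(c)$ of sides of these cuts is the set of sides of the cut-tree, which is therefore unique.

Around a simple point $c$, the tie hyperplane divides a small ball into two open halves. The order of the cut capacities is constant on each half. We denote by $c^+$ and $c^-$ points of the two halves, and by $T^+$ and $T^-$ their cut-trees. By continuity, a minimum $s$–$t$ cut for $c^+$ or $c^-$ is also one for $c$. We call $c$ *critical* if $T^+\ne T^-$.

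**Lemma 4.** *At a critical point with normal $\nu$, the vector $d_{T^+}-d_{T^-}$ is a nonzero integer multiple of $\nu$.*

**Proof.** The linear forms defined by $d_{T^+}$ and $d_{T^-}$ both equal $W$ on $\nu^\perp$ near $c$. Their difference is thus a multiple of $\nu$, and the multiplier is an integer because $\nu$ has an entry $\pm1$. If it were zero, Lemma 2 would make $T^-$ a second cut-tree for $c^+$. □

### 2.3. Perturbed parametric networks

**Definition 5.** A *perturbed parametric network* has capacities
$$c_\lambda=a+\lambda b,\qquad 0\le\lambda\le1 .$$
The vector $b\in\mathbb R^E$ is fixed. The coordinates $a_e$ are independent random variables with densities $\pi_e$. Almost surely, all capacities are positive for all $\lambda\in[0,1]$. We put $C=\mathbb E[c_{1/2}(E)]$ and assume that it is finite.

The main examples have $a=\bar a+\xi$, where the *nominal* capacities $\bar a+\lambda b$ are nonnegative on $[0,1]$. For *exponential noise*, each $\xi_e$ is exponential with mean $\sigma$. For *Gaussian noise*, each $\xi_e$ is normal with mean $0$ and standard deviation $\sigma$, conditioned on the capacity of $e$ being positive throughout $[0,1]$. This condition has probability at least $1/2$. In both cases $\mathbb E|\xi_e|\le2\sigma$.

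Almost surely, $c_0$ and $c_1$ are generic. Almost surely, the segment also avoids the intersection $\Lambda$ of any two tie hyperplanes, since $\Lambda+\mathbb Rb$ has measure zero. It then meets the tie hyperplanes transversally, at finitely many simple points.

Let $\lambda_1<\dots<\lambda_N$ be the values for which $c_\lambda$ is critical. Let $\nu_i$ be the normal at $\lambda_i$, and put
$$\beta_i=|\langle b,\nu_i\rangle|>0 .$$
These values divide $[0,1]$ into $N+1$ intervals, each served by one cut-tree. The function $w(\lambda)=W(c_\lambda)$ is concave and affine on each interval. By Lemma 4, its slope drops at $\lambda_i$ by an amount
$$\Delta_i\ge\beta_i. \tag{1}$$
In particular the $N+1$ trees are distinct. Thus $N+1$ is the least number of cut-trees that cover all values of $\lambda$.

## 3. Effect of a parametric edge on the cut-tree

This section is deterministic. We fix an arbitrary linear order on $E$ and speak of *earlier* edges. A *scale* is a power of two $\ell$ with $1\le\ell\le n/2$. There are at most $\log n$ scales.

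### 3.1. Marks

We begin with the persistence property that underlies Section 5 of [3].

**Lemma 6.** *Let $c$ and $c'$ be generic, where $c'$ arises from $c$ by increasing the capacity of one edge $e$.*

1. *If $X\in\mathcal S(c)$ and $e\notin\delta(X)$, then $X\in\mathcal S(c')$.*
2. *If $X\in\mathcal S(c')$ and $e\in\delta(X)$, then $X\in\mathcal S(c)$.*

**Proof.** In the first case, the capacity of $X$ is unchanged and no cut becomes cheaper. In the second case, on going back from $c'$ to $c$, no cut loses more capacity than $X$. □

**Definition 7.** Let $c$ be generic, let $e=vu$ be an edge with its ends ordered, and let $\ell$ be a scale. Let $\mathcal S_{vu}$ be the chain of sets $X\in\mathcal S(c)$ with $v\in X$ and $u\notin X$.

The triple $(v,u,\ell)$ is *open* if no $X\in\mathcal S_{vu}$ satisfies $\ell\le|X|<2\ell$. In that case, put
$$P=\{v\}\cup\bigcup_{X\in\mathcal S_{vu},\ |X|<\ell}X,\qquad 
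Q=\{u\}\cup\bigcup_{X\in\mathcal S_{vu},\ |X|\ge2\ell}(V\setminus X).$$
An open triple is a *mark* of $c$ if there are $S_1,S_2\in\mathcal S(c)\cup\{\emptyset\}$ such that

- $S_1$ and $S_2$ are disjoint from $P\cup Q$, and
- every path of $G$ from $P$ to $Q$ made of edges earlier than $e$ has a vertex in $S_1\cup S_2$.

There are at most $2m\log n$ triples. Which of them are marks depends only on the cut-tree.

**Lemma 8.** *Under the assumptions of Lemma 6, with $e=vu$, if $(v,u,\ell)$ is a mark of $c$, then it is a mark of $c'$.*

**Proof.** By Lemma 6(2), the chain $\mathcal S_{vu}$ can only lose members. The triple thus stays open, and $P$ and $Q$ can only shrink. The sets $S_1,S_2$ contain neither end of $e$, so they remain sides, or remain empty, by Lemma 6(1). Both conditions of Definition 7 still hold. □

### 3.2. The number of marks

**Lemma 9.** *Every generic $c$ has at most $M=128\,n\,(2+\log n)\log n$ marks.*

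**Proof.** Let $T$ be the cut-tree and fix a scale $\ell$. The *parts* at a vertex $z$ are the set $\{z\}$ and the branches at $z$.

Consider a mark $(v,u,\ell)$. Along the tree path from $v$ to $u$, the sides containing $v$ grow. Since the triple is open, the path has a vertex $z$ such that these sides have size less than $\ell$ before $z$ and at least $2\ell$ after $z$. Then $P$ and $Q$ are the two distinct parts at $z$ that contain $v$ and $u$. We assign the mark to $z$.

A side containing $z$ has its complement inside one branch at $z$, so it cannot avoid both $P$ and $Q$. Hence each nonempty $S_i$ lies in a branch at $z$ other than $P$ and $Q$. It follows that deleting at most two other parts destroys all paths of earlier edges from $P$ to $Q$.

Let $H_1,H_2$ be two largest branches at $z$, with $H_2=\emptyset$ if $z$ is a leaf. Put $r_z=|V\setminus(H_1\cup H_2)|$. In $G$, contract $H_1$ and $H_2$ to one vertex each. Keep each part at $z$ independently with probability $1/2$, and delete the others. Scan the surviving edges in the fixed order and build a spanning forest $F$ greedily. It has at most $r_z+1$ edges.

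For a mark assigned to $z$, consider the following event:

- $P$ and $Q$ are kept;
- the branches containing $S_1$ and $S_2$ are deleted;
- each of $H_1,H_2$ that is neither $P$ nor $Q$ is deleted.

These requirements are compatible and concern at most six parts, so the event has probability at least $1/64$. When it occurs, no contracted vertex other than $P$ or $Q$ survives. A surviving path of earlier edges between the ends of $vu$ would then contain a path of $G$ from $P$ to $Q$ avoiding $S_1\cup S_2$. There is no such path, so $vu\in F$.

An edge has two orientations. Taking expectations, at most $128(r_z+1)$ marks of scale $\ell$ are assigned to $z$.

Now root $T$ and choose at each inner vertex a largest child subtree. The number $r_z-1$ is at most the total size of the child subtrees of $z$ that are not chosen. A vertex lies in at most $\log n$ such subtrees, because each has at most half the size of the subtree of its parent. Hence $\sum_z(r_z+1)\le n(2+\log n)$. Summing over the scales gives the bound. □

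### 3.3. Marks at a critical point

In this subsection, $c$ is a critical point with normal $\nu$. Since $\delta(X\triangle Y)=\delta(X)\triangle\delta(Y)$, the support of $\nu$ is $\delta(D_0)$ for some set $D_0$. As $G$ is connected, $D_0$ is unique up to complement.

Suppose that two distinct cuts, with sides $X$ and $Y$, have the same capacity at $c$. Their tie hyperplane must be $\nu^\perp$, so
$$X\triangle Y\in\{D_0,\,V\setminus D_0\}. \tag{2}$$
In particular, at most two cuts share any capacity at $c$.

**Lemma 10.** *Let $xy$ be an edge of $T^+$ whose side $X\ni x$ is not a side of $T^-$. Let $Y\ni x$ be a side of the minimum $x$–$y$ cut for $c^-$. Then $X$ and $Y$ define distinct cuts of equal capacity at $c$, and one of them contains the other. The same holds with the signs exchanged.*

**Proof.** Since $Y$ is a side of $T^-$, we have $Y\ne X$. Both are minimum $x$–$y$ cuts for $c$. By submodularity, so is $X\cap Y$. At most two cuts have this capacity, so $X\cap Y$ is $X$ or $Y$. □

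Call a pair $(K,D)$ of disjoint nonempty sets an *exchange* if, for one of the two signs, the following holds. The set $K\cup D$ is the side containing $x$ of an edge $xy$ of the tree with that sign, and $K$ is the side containing $x$ of the minimum $x$–$y$ cut for the other sign. By (2), $D$ is then $D_0$ or its complement.

An exchange exists. Indeed, $T^+\ne T^-$, so Lemma 10 applies to some $X$. If $Y\subset X$, take $(Y,X\setminus Y)$. Otherwise take $(V\setminus Y,Y\setminus X)$.

**Lemma 11.** *Let $(K,D)$ be an exchange with $|K|$ minimum. Name the signs so that $X=K\cup D$ is the side containing $x$ of the edge $xy$ of $T^+$. Then:*

1. *$|K|\le|V\setminus X|$.*
2. *Every branch of $T^+$ at $x$ that lies in $X$ is contained in $K$ or in $D$.*
3. *If $S$ is empty, or is a branch of $T^+$ at $x$ contained in $K$, then $E(D,K\setminus S)\ne\emptyset$.*

**Proof.** (1) The set $K$ is a side of $T^-$. Let $x'y'$ be its tree edge, with $x'\in K$. It is not a side of $T^+$, because $X$ is the only side of $T^+$ that contains $x$ and not $y$. By Lemma 10, the minimum $x'$–$y'$ cut for $c^+$ is the other cut with the same capacity as $K$ at $c$. This cut is $\{X,V\setminus X\}$, and $y'\in V\setminus X$. Since $V\setminus K=(V\setminus X)\cup D$, the pair $(V\setminus X,D)$ is an exchange. Minimality gives the claim.

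(2) Let $S\subset X$ be a branch at $x$, attached by the tree edge $zx$.

Suppose first that $S$ is a side of $T^-$. Then it does not cross $K$. As $x\in K\setminus S$ and $y\notin K\cup S$, either $S\subseteq K$ or $S\cap K=\emptyset$. In the latter case $S\subseteq D$.

Otherwise, let $Y\ni z$ be a side of the minimum $z$–$x$ cut for $c^-$. By Lemma 10 and (2), $S$ and $Y$ are nested and $S\triangle Y$ is $D$ or $V\setminus D$. It is $D$, because $x$ lies in none of $S$, $Y$ and $D$. If $Y\subset S$, then $(Y,D)$ is an exchange with $Y\subseteq K\setminus\{x\}$, contrary to minimality. So $D=Y\setminus S$, and $S\subseteq K$.

(3) For $c^+$, the cut $X$ is strictly cheaper than $K$. This means that
$$c^+(E(D,V\setminus X))<c^+(E(D,K)). \tag{3}$$
Thus $E(D,K)\ne\emptyset$, which settles the case $S=\emptyset$.

Now let $S$ be attached by the tree edge $zx$, and suppose that every edge of $E(D,K)$ has an end in $S$. Then
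$$c^+(\delta(S\cup D))=c^+(\delta(S))-c^+(E(D,K))+c^+(E(D,V\setminus X))<c^+(\delta(S)).$$
But $S\cup D$ separates $z$ from $x$, and $S$ is a minimum $z$–$x$ cut for $c^+$. This is a contradiction. □

**Theorem 12.** *For every connected graph, the marks of Definition 7 have the following properties.*

1. *Every generic capacity vector has at most $M=O(n\log^2n)$ marks.*
2. *Among generic vectors, a mark on an edge is preserved when the capacity of that edge increases.*
3. *At every critical point with normal $\nu$, some triple $(v,u,\ell)$ with $\nu(vu)\ne0$ is a mark for exactly one of $c^+$ and $c^-$.*

**Proof.** The first two properties are Lemmas 9 and 8. For the third, take $K,D,X,x$ as in Lemma 11. Let $\ell$ be the power of two with $\ell\le|K|<2\ell$. By Lemma 11(1), $\ell$ is a scale and
$$|V\setminus D|=|K|+|V\setminus X|\ge2\ell. \tag{4}$$

At most one branch of $T^+$ at $x$ contained in $K$ has size at least $\ell$. Let $S_1$ be this branch, or the empty set if there is none. Put $Z=K\setminus S_1$ and $S_2=V\setminus X$. The sets $Z,D,S_1,S_2$ partition $V$.

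By Lemma 11(3), there is an edge between $Z$ and $D$. Let $e=vu$ be the earliest one, with $v\in Z$ and $u\in D$. Since $e\in\delta(D)$, we have $\nu(e)\ne0$.

For $c^-$, the side $K$ contains $v$ and not $u$, and $\ell\le|K|<2\ell$. So $(v,u,\ell)$ is not open and is not a mark.

For $c^+$, Lemma 11(2) shows that $u$ lies in a branch at $x$ contained in $D$. It also shows that $v$ is $x$, or lies in a branch at $x$ contained in $Z$, whose size is less than $\ell$. The tree path from $v$ to $u$ therefore passes through $x$. Before $x$, the sides containing $v$ have size less than $\ell$. After $x$, they contain $V\setminus D$, and have size at least $2\ell$ by (4).

The triple is thus open for $c^+$, with $P\subseteq Z$ and $Q\subseteq D$. A path from $P$ to $Q$ that avoids $S_1\cup S_2$ stays in $Z\cup D$. It must use an edge of $E(Z,D)$, and no such edge is earlier than $e$. Hence $(v,u,\ell)$ is a mark of $c^+$. □

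## 4. Any number of related parametric edges

### 4.1. The upper bound

We return to the model of Definition 5. Let $\varphi,\psi\ge0$ be such that
$$\pi_e(t)\le\varphi\,\Pr(a_e>t)+\psi\qquad\text{for all } e\in E,\ t\in\mathbb R, \tag{5}$$
and put
$$\rho=\varphi M+2\psi\, m\log n .$$

The number $\beta_i$ is the speed at which the $i$-th critical tie is crossed. The marks show that slow crossings are rare, and concavity shows that fast crossings are rare.

**Lemma 13.** *For every continuous function $g\ge0$ on $[0,1]$,*
$$\mathbb E\sum_{i=1}^N\frac{g(\lambda_i)}{\beta_i}\le\rho\int_0^1g(\lambda)\,d\lambda .$$

**Proof.** Fix a triple $\mu=(v,u,\ell)$ and let $e=vu$. Let $\Omega_\mu$ be the set of critical points whose normal has $\nu(e)\ne0$ and at which $\mu$ is a mark on exactly one side. By Theorem 12(3), the sets $\Omega_\mu$ cover all critical points.

Consider a line parallel to the axis of $e$ that meets $\Omega_\mu$. It crosses the tie hyperplane there transversally, and all but finitely many of its positive points are generic. Theorem 12(2) gives the following fact.

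$(\ast)$ *Such a line contains exactly one point of $\Omega_\mu$, and $\mu$ is a mark at all generic points of the line above it.*

Condition on the coordinates of $a$ other than $a_e$. Take a normal $\nu$, up to sign, with $\nu(e)\ne0$ and $\beta=|\langle b,\nu\rangle|>0$. Let $t_\nu(\lambda)$ be the value of $a_e$ that places $a+\lambda b$ on $\nu^\perp$, and let $q_\nu(\lambda)$ be the resulting point. The function $t_\nu$ is affine with slope $\pm\beta$.

By the substitution $a_e=t_\nu(\lambda)$, the conditional expected contribution to the sum from points of $\Omega_\mu\cap\nu^\perp$ is
$$\int_0^1 g(\lambda)\,\pi_e(t_\nu(\lambda))\,\mathbf 1[q_\nu(\lambda)\in\Omega_\mu]\,d\lambda . \tag{6}$$
The Jacobian $\beta$ has cancelled the denominator.

For fixed $\lambda$, all the points $q_\nu(\lambda)$ lie on one line parallel to the axis of $e$. By $(\ast)$, and because critical points are simple, the indicator in (6) is $1$ for at most one $\nu$. For that $\nu$, the triple $\mu$ is almost surely a mark of $c_\lambda$ on the event $a_e>t_\nu(\lambda)$.

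Sum (6) over $\nu$, apply (5), and remove the conditioning. The expected contribution of $\Omega_\mu$ is at most
$$\int_0^1g(\lambda)\,\bigl(\varphi\Pr(\mu\text{ is a mark of }c_\lambda)+\psi\bigr)\,d\lambda .$$
Finally, sum over the at most $2m\log n$ triples. For each $\lambda$, the probabilities add up to at most $M$, by Theorem 12(1). □

**Lemma 14.** *Let $h(\lambda)=\min(\lambda,1-\lambda)+1/n$. Almost surely,*
$$\sum_{i=1}^N h(\lambda_i)\,\beta_i\le6\,c_{1/2}(E).$$

**Proof.** Since $w$ is piecewise affine with slope drops $\Delta_i$,
$$\sum_i\min(\lambda_i,1-\lambda_i)\,\Delta_i=2w(1/2)-w(0)-w(1)\le 4c_{1/2}(E).$$
The total drop $\sum_i\Delta_i$ equals $\langle b,d_T-d_{T'}\rangle$, where $T$ and $T'$ are the first and last trees. All entries of $d_T-d_{T'}$ have absolute value less than $n$. Positivity of the capacities gives $|b_e|\le c_0(e)+c_1(e)=2c_{1/2}(e)$. Hence $\sum_i\Delta_i\le2n\,c_{1/2}(E)$. The claim follows from (1). □

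**Theorem 15.** *In every perturbed parametric network that satisfies (5), the number $N$ of changes of the cut-tree satisfies*
$$\mathbb E N\le\sqrt{12\,C\,(\varphi M+2\psi\, m\log n)\,\ln n}\,.$$

**Proof.** Write each term of $N=\sum_i1$ as the product of $\sqrt{h(\lambda_i)\beta_i}$ and its inverse. By the Cauchy–Schwarz inequality, Lemma 14, and Lemma 13 with $g=1/h$,
$$(\mathbb EN)^2\le\mathbb E\Bigl[\sum_ih(\lambda_i)\beta_i\Bigr]\cdot\mathbb E\Bigl[\sum_i\frac1{h(\lambda_i)\beta_i}\Bigr]\le6C\rho\int_0^1\frac{d\lambda}{h(\lambda)} .$$
The integral equals $2\ln(1+n/2)$, which is at most $2\ln n$. □

**Corollary 16.** *In a perturbed parametric network, $\mathbb EN$ is*

1. *$O(\sqrt{nC/\sigma}\,\log^{3/2}n)$ for exponential noise;*
2. *$O(\sqrt{nC/\sigma}\,\log^{7/4}n)$ for Gaussian noise;*
3. *$O(\sqrt{mC/\sigma}\,\log n)$ whenever all densities $\pi_e$ are at most $1/\sigma$.*

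**Proof.** Condition (5) holds with $(\varphi,\psi)=(1/\sigma,0)$ in the first case, and with $(0,1/\sigma)$ in the third.

In the second case, let $z=(t-\bar a_e)/\sigma$ and $z_0=2\sqrt{\ln n}$. On the support, conditioning does not change the ratio $\pi_e(t)/\Pr(a_e>t)$. By the standard bound on Mills' ratio [20], this ratio is at most $(1+\max(z,0))/\sigma$. Conditioning at most doubles the density, so $\pi_e(t)\le1/(\sigma n^2)$ for $z>z_0$. Thus (5) holds with $\varphi=(1+z_0)/\sigma$ and $\psi=1/(\sigma n^2)$. As $m\le n^2$, the result follows. □

### 4.2. The lower bound

The construction is a heavy path with many light vertices attached. Each light vertex sweeps across all the cuts of the path several times.

**Proposition 17.** *Let $q\ge1$ and $k\ge r\ge1$ be integers, and let $\sigma>0$. There is a parametric network with $q+k+r$ vertices, at most $5qk$ edges and total nominal capacity $O(\sigma qk^2r^2)$ for which the following holds. For every noise as in Definition 5 with $\mathbb E|\xi_e|\le2\sigma$ for all $e$,*
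$$\mathbb EN\ge\tfrac38\,qkr .$$

**Proof.** Put $\tau=r\lambda$, $U=160k\sigma$, $J=5qU$ and $H=15qUr^2$. The vertices are $x_0,\dots,x_k$, a set of $q$ *light* vertices, and *controllers* $z_1,\dots,z_{r-1}$. The edges and their nominal capacities are as follows.

- Each *link* $x_{i-1}x_i$ has capacity $H$.
- Each controller $z_l$ is joined to $x_0$ with capacity $Jl$, and to $x_k$ with capacity $J\tau$.
- Each light vertex is joined to $x_0$ with capacity $2U\tau$, to $x_k$ with capacity $Ur$, to every other $x_i$ with capacity $0$, and to every controller with capacity $U$.

There are at most $5qk$ edges. The edges other than the links have total nominal capacity at most $14qUr^2$. This gives the stated total.

By Markov's inequality, $\sum_e|\xi_e|\le qU/8$ with probability at least $1/2$. Assume that this holds. Call a light vertex *good* if the absolute noises on its edges sum to less than $U/2$. At least $3q/4$ light vertices are good.

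Fix $i\in\{1,\dots,k\}$ and let $X\ni x_{i-1}$ be a side of a minimum $x_{i-1}$–$x_i$ cut. Any cut containing two links is more expensive than a cut containing only $x_{i-1}x_i$. So $X$ contains $x_0,\dots,x_{i-1}$ and no other path vertex.

Fix also $j\in\{0,\dots,r-1\}$, and let $\tau\in[j+\frac14,j+\frac34]$. The two path edges of the controller $z_l$ differ in nominal capacity by $J|l-\tau|\ge J/4$. This exceeds its other nominal capacities and all the noise together, which amount to at most $9qU/8$. Hence $z_l\in X$ exactly when $l>j$.

Light vertices are pairwise nonadjacent. The side of a light vertex $y$ is therefore decided by the sign of its *pull*, which is its capacity to $X$ minus its capacity to the other side. The nominal pull is
$$2U\tau-Ur+U(r-1-2j)=U\,(2(\tau-j)-1).$$
It increases from $-U/2$ to $U/2$ on the interval considered. So every good $y$ enters $X$ at some moment inside this interval.

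For fixed $j$, the pulls of different pairs $(y,i)$ have the same slope, and their constant terms are different linear forms in $a$. These moments are thus almost surely distinct.

At each of them, a minimum cut changes from some set $X$ to $X\cup\{y\}$. These two sets cannot be sides of one cut-tree. If they were, the tree edge leaving $X$ would end at $y$, and its weight would be at most the capacity of $\delta(\{y\})$. But $\delta(X)$ contains a link, whose capacity is larger. Hence the cut-tree changes at each such moment, and $N\ge\frac34qkr$. □

For $q=r=1$, only one edge varies and the expected number of trees is already linear in the number of vertices.

**Theorem 18.** *Let $n\le m\le n^2$ and $(n/m)^3\le\sigma\le1$. There is a parametric network with $O(n)$ vertices and $O(m)$ edges such that, for exponential or Gaussian noise, $C=O(m)$ and*
$$\mathbb EN=\Omega\bigl(\sqrt{mn/\sigma}\bigr).$$

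**Proof.** Put $d=m/n$ and $A=\sqrt{d/\sigma}$, so that $1\le A\le d^2$. Apply Proposition 17 with
$$q=n,\qquad k=\lfloor\min(d,A)\rfloor,\qquad r=\min(k,\lfloor A/k\rfloor).$$
Then $r\le k\le d\le n$ and $A/4\le kr\le A$. The network has $O(n)$ vertices and $O(m)$ edges. Its nominal capacity is $O(\sigma nA^2)=O(m)$, and the noise adds $O(m\sigma)=O(m)$. Finally, $\mathbb EN=\Omega(nA)$. □

This matches parts (1) and (2) of Corollary 16 up to the logarithmic factors.

## 5. Computation of the cut-trees

Lemma 2 turns the search for all the trees into the computation of one concave function $w$, to which the method of [14] applies. Each tree $T$ has a line $L_T(\lambda)=\langle a+\lambda b,d_T\rangle$. This line lies on or above $w$, and touches it exactly where $T$ is a cut-tree.

We compute cut-trees $T_0$ and $T_1$ for $\lambda=0$ and $\lambda=1$, and call the following procedure on $[0,1]$.

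**Algorithm 1** Trees$(\alpha,T_\alpha,\gamma,T_\gamma)$

▹ *$T_\alpha$ and $T_\gamma$ are cut-trees for $c_\alpha$ and $c_\gamma$.*

▹ *Outputs cut-trees covering $[\alpha,\gamma]$.*

1. **if** $L_{T_\alpha}(\gamma)=L_{T_\gamma}(\gamma)$ **then** output $T_\alpha$ for $[\alpha,\gamma]$ and **return**
2. **if** $L_{T_\alpha}(\alpha)=L_{T_\gamma}(\alpha)$ **then** output $T_\gamma$ for $[\alpha,\gamma]$ and **return**
3. Let $\eta$ be the value at which the two lines meet.
4. Compute a cut-tree $T_\eta$ for $c_\eta$.
5. Call Trees$(\alpha,T_\alpha,\eta,T_\eta)$ and Trees$(\eta,T_\eta,\gamma,T_\gamma)$.

**Theorem 19.** *For a perturbed parametric network, almost surely, this method provides a cut-tree for every $\lambda\in[0,1]$ after at most $2N+2$ cut-tree computations. With exact real arithmetic, and under any of the assumptions of Corollary 16, its expected running time is polynomial in $n$ and $C/\sigma$.*

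**Proof.** If one of the two tests succeeds, the line of the output tree touches $w$ at both ends of the interval. By concavity it equals $w$ in between, and Lemma 2 shows that the output is correct.

Otherwise $\alpha<\eta<\gamma$, so the evaluated parameters are distinct. At most $N$ of them belong to $\{\lambda_1,\dots,\lambda_N\}$. Removing these values from $[0,1]$ leaves $N+1$ pieces.

We claim that $\eta$ never falls in a piece $I$ that already contains an evaluated parameter. If it did, $\alpha$ or $\gamma$ would lie in $I$, say $\alpha$. Then $L_{T_\alpha}=w$ on $I$. (For $\alpha=0$, this uses that $c_0$ is generic.) The line $L_{T_\gamma}$ lies on or above $w$ and meets it at the interior point $\eta$ of $I$. The two lines therefore coincide, and the first test would have succeeded.

The pieces thus contain at most $N+2$ evaluated parameters, counting $0$ and $1$. This gives $2N+2$ computations in all. Each takes $n-1$ maximum flow computations [1], and the lines are evaluated in polynomial time. □

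Once the family is stored, a maximum flow value and a minimum cut for given $s,t,\lambda$ are found by a binary search on $\lambda$ and one traversal of a tree.

## 6. Open problems

Three questions remain. First, for arbitrary bounded densities, Corollary 16(3) and the lower bound of Proposition 17 differ by about $\sqrt{m/n}$. Does the smaller bound hold for uniform noise? Second, with a fixed number $p$ of parameters, is the expected number of cut-trees at most $(nC/\sigma)^{p/2}$ up to logarithmic factors? This would require a version of Theorem 12 for several simultaneous ties. Third, Algorithm 1 computes every tree from scratch. Can the marks be maintained as the parameter moves, so that each change costs less than a cut-tree computation?
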